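# Cross-Epoch Error in SGD-based Leave-One-Out Influence: A Tangent-Line Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence estimators predict how a model trained by SGD would change if one example were deleted. For non-convex multi-epoch training, Shi, Yang, Su, Zhang and Xu proved closed-form bounds on this change and on the errors of two estimators, SGD-IE and ACC-SGD-IE. We give a short, self-contained proof of their theorem with the same hypotheses and constants. When time is measured by cumulative amplification, the three functions in the theorem are convex and solve $sF'=F+(s-1)^m$ for $m=0,1,2$. A worst-case update moves along a tangent line, so one induction gives all three bounds. The proof needs no matrix products, telescoping sums or Riemann sums. It also gives a smaller bound at finite step sizes. A separate example shows that the constants are optimal.

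## I. Introduction

Data cleansing and data selection depend on knowing what each training example contributes to a model. *Leave-one-out influence* measures this by comparing training with and without the example. Retraining for every example is expensive, so the comparison is usually estimated.

Influence functions provide an estimate at the minimizer of a strongly convex objective [3]. The SGD-Influence Estimator (SGD-IE) of Hara et al. [2] instead linearizes the recorded updates. Shi et al. [1] observed that this linearization still uses the curvature of the deleted example whenever it reappears. Their Accumulative SGD-Influence Estimator (ACC-SGD-IE) leaves that curvature out. Their main theorem [1, Theorem V.1] shows that this removes one of the two terms in a non-convex error bound.

Their proof expands each error into a sum of ordered matrix products and bounds the products. It then controls the true displacement by telescoping, and compares the two resulting sums with integrals. We show that **all of this accumulation can be replaced by the fact that a convex function lies above its tangents.**

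Three questions guide the paper. *What do the three closed forms have in common? Can they be proved one update at a time? Can their constants be lowered?* The answers are the following.

- ❶ ***One comparison lemma.*** The closed forms are the responses of one scalar recurrence to constant, linear and quadratic forcing (Section IV).
- ❷ ***A short proof at full strength.*** The lemma bounds the displacement and both errors (Section V). The whole proof is Appendix A, and it invokes no result of [1].
- ❸ ***Optimal constants.*** One family of examples attains all three bounds in a limit (Appendix C). The proof of the theorem does not depend on this.

## II. Related Work

### A. Error Bounds for Trajectory-Based Influence

Hara et al. [2] bound the error of SGD-IE when the target is used once. Wang et al. [4] obtain a horizon-independent bound for a single removal under decay conditions on step sizes and curvature. Xu and Wu [5] bound the expected error over a time window, given a bound on the change in the batch Hessian. Deng et al. [6] classify the sources of attribution error and derive a computable error proxy for AdamW.

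The closest work is [1], which contains the only earlier proof of the theorem that we know. The statement, its closed forms, and the distinction between interaction error and Taylor error belong to its authors. They also use the averaged-Hessian identity (7) below to bound the displacement. We use it for the errors as well. To our recollection, writing the local error as a difference of Hessians acting on the displacement goes back to the analysis in [2].

### B. Comparison and Majorant Methods

Bounding a recurrence by the solution of a scalar equation is the classical method behind Grönwall's inequality [7]. Convex scalar majorants are standard in Kantorovich's analysis of Newton's method; see, for example, [8]. It is also folklore that an explicit Euler step undershoots a convex solution.

Our lemma is an instance of these ideas. What we add is the choice of variable and the identity that bring all three bounds of [1] under one tangent inequality.

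## III. Preliminaries

Each record $z$ has a twice differentiable loss with gradient $g(z,\theta)$ and Hessian $H(z,\theta)$. Norms are Euclidean for vectors and spectral for matrices. Empty sums are $0$ and empty products are $1$.

### A. SGD and SGD-Influence

Fix a target record $z_k$, step sizes $\alpha^i\ge0$, and batches $Z^0,\dots,Z^{N-1}$ of size $M\ge1$. Each batch contains the target at most once. Put
$$
\iota_i=\mathbb I(z_k\in Z^i),\qquad Z_k^i=Z^i\setminus\{z_k\},\qquad c_i=|Z_k^i|/M\le 1.
$$
The ordinary and counterfactual runs start from $\theta^0=\theta_k^0$ and follow
$$
\theta^{i+1}=\theta^i-\frac{\alpha^i}{M}\sum_{z\in Z^i}g(z,\theta^i),\qquad
\theta_k^{i+1}=\theta_k^i-\frac{\alpha^i}{M}\sum_{z\in Z_k^i}g(z,\theta_k^i).
\tag{1}
$$
The *SGD-Influence* is the displacement $\Delta^i=\theta_k^i-\theta^i$. Write $d_i=\|\Delta^i\|$.

### B. The Two Estimators

Both estimators are given by
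$$
v^0=0,\qquad v^{i+1}=(I-\alpha^iB_i)v^i+\Gamma_i,
\tag{2}
$$
where
$$
\Gamma_i=\frac{\iota_i\alpha^i}{M}g(z_k,\theta^i),\qquad
B_i=\frac1M\sum_{z\in Z_k^i}H(z,\theta^i)+\frac{\sigma\iota_i}{M}H(z_k,\theta^i).
$$
The choice $\sigma=1$ is **SGD-IE**, and $\sigma=0$ is **ACC-SGD-IE**. In the notation of [1], $I-\alpha^iB_i$ is $U_i$ in the first case and $V_i^k$ in the second. The estimation error is $E^i=v^i-\Delta^i$.

We use the hypotheses of [1] unchanged.

**Assumption 1.** There are constants $\Lambda,L,G>0$ such that the following hold for each $i<N$. For all $z\in Z^i$ and all $\theta,\theta'$ on the segment from $\theta^i$ to $\theta_k^i$,
$$
\|H(z,\theta)\|\le\Lambda,\qquad \|H(z,\theta)-H(z,\theta')\|\le L\|\theta-\theta'\|.
$$
If $\iota_i=1$, then $\|g(z_k,\theta^i)\|\le G$.

## IV. Tangent-Line Comparison

An update can enlarge an existing discrepancy by a factor $1+h_i$, where $h_i=\Lambda\alpha^i$. We take the running product of these factors as the time variable. For $s\ge1$, define
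$$
F_0(s)=s-1,\qquad F_1(s)=s\ln s-s+1,\qquad F_2(s)=s^2-1-2s\ln s.
$$

**Lemma IV.1 (Tangent-line comparison).** *Let $h_i\ge0$ and $S_i=\prod_{j<i}(1+h_j)$. For $a_0,a_1,a_2\ge0$, put*
$$
\rho(s)=a_0+a_1(s-1)+a_2(s-1)^2,\qquad F=a_0F_0+a_1F_1+a_2F_2.
$$
*If $u_0=0$ and $u_{i+1}\le(1+h_i)u_i+h_i\rho(S_i)$ for $i<N$, then for all $i\le N$,*
$$
u_i\le F(S_i)\le F\bigl(e^{h_0+\dots+h_{i-1}}\bigr).
$$

The reason is that, when $u_i=F(S_i)$, the right side of the recurrence is exactly the tangent to $F$ at $S_i$, evaluated at $S_{i+1}$. Appendix A gives the calculation.

## V. Error Analysis and Comparison

### A. Source and propagation of the error

The true displacement also satisfies (2), with $B_i$ replaced by the retained Hessian averaged between the two runs. The estimation error is therefore driven by a difference of two matrices acting on $\Delta^i$.

The displacement has bounded forcing, so the lemma bounds it by a multiple of $S_i-1$. The forcing of the error is bounded by linear and quadratic terms in $d_i$, hence in $S_i-1$. The same lemma then applies again.

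### B. Error bounds for non-convex training

**Theorem V.1 (Non-convex error comparison; Shi et al. [1]).** *Let Assumption 1 hold, and put $A_i=\sum_{j<i}\alpha^j$ and $x=\Lambda A_N$. For all $i\le N$,*
$$
d_i\le\frac{G}{M\Lambda}\bigl(e^{\Lambda A_i}-1\bigr).
\tag{3}
$$
*For SGD-IE,*
$$
\|E^N\|\le\frac{G}{M^2\Lambda}\bigl(xe^x-e^x+1\bigr)+\frac{LG^2}{2M^2\Lambda^3}\bigl(e^{2x}-1-2xe^x\bigr).
\tag{4}
$$
*For ACC-SGD-IE,*
$$
\|E^N\|\le\frac{LG^2}{2M^2\Lambda^3}\bigl(e^{2x}-1-2xe^x\bigr).
\tag{5}
$$

The proof in Appendix A shows slightly more: (4) and (5) hold with $x$ replaced by $\sum_{i<N}\ln(1+\Lambda\alpha^i)\le x$. For $\alpha^i=1/\Lambda$, this lowers the growth of the closed forms from $e^{2N}$ to $4^N$. The statement in [1] also refers to trajectory-dependent bounds, which Appendix B recovers.

**Interpretation.** The functions $F_0$, $F_1$ and $F_2$ account for the deleted gradient, the deleted Hessian and the variation of the retained Hessians, respectively. ACC-SGD-IE sets the coefficient of $F_1$ to zero. Table I shows which parts of the earlier argument are no longer needed.

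*Table I. Ingredients of the two proofs.*

| Task | Proof in [1, Appendices C and D] | Present proof |
|---|---|---|
| Error recursion | One derivation per estimator, with a residual split and Taylor remainders | One subtraction |
| Propagation | Ordered matrix products, a lemma on their norms, and trajectory-dependent sums | One-step norm bound only |
| Displacement | Unrolling and telescoping of suffix products | Lemma IV.1 |
| Closed-form errors | Two Riemann-sum comparisons and two integrals | Lemma IV.1 |

The bounds cannot be improved by any factor that depends only on $\Lambda$, $L$, $G$ and $x$.

**Proposition V.2 (Sharpness).** *Fix $\Lambda,L,G,x>0$ and $\varepsilon\in(0,1)$. There is a one-dimensional instance satisfying Assumption 1, with $\Lambda A_N=x$, in which $d_N$ and both estimation errors are at least $1-\varepsilon$ times their bounds in (3)–(5).*

## VI. Limitations and Discussion

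This paper concerns the main, non-convex theorem of [1]. It does not revisit that paper's complementary strongly convex analysis or its experiments.

The sharpness example uses large batches that always contain the target. It does not exclude better bounds for small batches or rare occurrences. As in [1], comparing upper bounds does not order the two estimators' errors on every run.

## VII. Conclusions and Future Work

The three non-convex bounds of Shi et al. follow from one identity and one tangent inequality, and their constants are optimal under the stated hypotheses. A natural next step is to find equally simple sharp bounds that reflect how often the target occurs.

## Appendix

- Appendix A proves Lemma IV.1 and Theorem V.1.
- Appendix B recovers the trajectory-dependent bounds.
- Appendix C proves Proposition V.2.

### Appendix A. Finite-Horizon Error Bounds

**Proof of Lemma IV.1.** The derivatives
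$$
F_0'(s)=1,\qquad F_1'(s)=\ln s,\qquad F_2'(s)=2(s-1-\ln s)
$$
are nonnegative and nondecreasing on $[1,\infty)$, and substitution gives $sF_m'(s)=F_m(s)+(s-1)^m$. Hence $F$ is nondecreasing and convex, and
$$
sF'(s)=F(s)+\rho(s).
\tag{6}
$$
We have $u_0=0=F(S_0)$. If $u_i\le F(S_i)$, then (6), the relation $h_iS_i=S_{i+1}-S_i$, and convexity give
$$
u_{i+1}\le F(S_i)+h_i\bigl[F(S_i)+\rho(S_i)\bigr]
=F(S_i)+(S_{i+1}-S_i)F'(S_i)\le F(S_{i+1}).
$$
The second inequality of the lemma follows from $1+h\le e^h$. ∎

**Proof of Theorem V.1.** Put $h_i=\Lambda\alpha^i$, $S_i=\prod_{j<i}(1+h_j)$ and $r=G/(M\Lambda)$.

*Step 1: The displacement.* Let
$$
\overline H_i=\frac1M\sum_{z\in Z_k^i}\int_0^1H(z,\theta^i+t\Delta^i)\,dt.
$$
Subtract the updates in (1) and apply the fundamental theorem of calculus to each retained gradient:
$$
\Delta^{i+1}=(I-\alpha^i\overline H_i)\Delta^i+\Gamma_i.
\tag{7}
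$$
Since $\|\overline H_i\|\le\Lambda$ and $\|\Gamma_i\|\le h_ir$, we get $d_{i+1}\le(1+h_i)d_i+h_ir$. The lemma with $\rho\equiv r$ gives
$$
d_i\le r(S_i-1)\le r\bigl(e^{\Lambda A_i}-1\bigr),
$$
which proves (3).

*Step 2: Both errors.* Subtract (7) from (2):
$$
E^{i+1}=(I-\alpha^iB_i)E^i+\alpha^i(\overline H_i-B_i)\Delta^i.
\tag{8}
$$
The matrix $MB_i$ is a sum of at most $M$ Hessians, so $\|B_i\|\le\Lambda$. Also $\|H(z,\theta^i+t\Delta^i)-H(z,\theta^i)\|\le Ltd_i$ for each retained $z$, so
$$
\|\overline H_i-B_i\|\le\frac{\sigma\iota_i\Lambda}{M}+\frac{c_iL}{2}d_i.
\tag{9}
$$
Take norms in (8), and use $\iota_i,c_i\le1$ and $d_i\le r(S_i-1)$:
$$
\|E^{i+1}\|\le(1+h_i)\|E^i\|+h_i\Bigl[\frac{\sigma r}{M}(S_i-1)+\frac{Lr^2}{2\Lambda}(S_i-1)^2\Bigr].
$$
Since $E^0=0$, the lemma gives
$$
\|E^N\|\le\frac{\sigma G}{M^2\Lambda}F_1(s)+\frac{LG^2}{2M^2\Lambda^3}F_2(s)
$$
for both $s=S_N$ and $s=e^x$. With $s=e^x$, the cases $\sigma=1$ and $\sigma=0$ are (4) and (5). With $s=S_N$, they are the refinement stated after the theorem. ∎

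### Appendix B. Trajectory-Dependent Error Bounds

**Corollary B.1 ([1, Theorem D.2]).** *Under Assumption 1, if $w_i\ge\|I-\alpha^iB_i\|$ for all $i<N$, then*
$$
\|E^N\|\le\sum_{i<N}\alpha^i\Bigl(\frac{\sigma\iota_i\Lambda}{M}d_i+\frac{c_iL}{2}d_i^2\Bigr)\prod_{j=i+1}^{N-1}w_j.
$$

**Proof.** By (8) and (9),
$$
\|E^{i+1}\|\le w_i\|E^i\|+\alpha^i\Bigl(\frac{\sigma\iota_i\Lambda}{M}d_i+\frac{c_iL}{2}d_i^2\Bigr).
$$
Iterate from $E^0=0$. ∎

### Appendix C. Case Study: Attaining the Bounds

**Proof of Proposition V.2.**

*Step 1: The instance.* Choose $N\ge1$, and put $h=x/N$, $\alpha^i=h/\Lambda$ and $S_i=(1+h)^i$. Take $M\ge2$ so large that $r=G/(M\Lambda)$ satisfies $r(e^x-1)\le2\Lambda/L$. Every batch consists of the same $M$ records, including the target, and $\theta^0=0\in\mathbb R$. On a neighborhood of $J=[0,2\Lambda/L]$, set
$$
g(z_k,\theta)=G-\Lambda\theta,\qquad
g(z,\theta)=-\frac{G}{M-1}-\Lambda\theta+\frac L2\theta^2\quad(z\ne z_k).
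$$
Smooth nonnegative losses with these gradients exist: multiply antiderivatives by a smooth cutoff equal to $1$ near $J$, and add a constant. On $J$ the Hessians lie in $[-\Lambda,\Lambda]$ and are $L$-Lipschitz.

The gradients sum to zero at the origin, so $\theta^i=0$ for all $i$. With $c=1-1/M$,
$$
\Delta^{i+1}=\Delta^i+h\Bigl[r+c\Delta^i\Bigl(1-\frac{L\Delta^i}{2\Lambda}\Bigr)\Bigr].
\tag{10}
$$
For $\Delta^i\in J$, the square bracket lies between $r$ and $r+\Delta^i$. By induction, $0\le\Delta^i\le r(S_i-1)$ and $\Delta^i\in J$ for all $i\le N$. Thus Assumption 1 holds. Equation (8) becomes
$$
E^{i+1}=\Bigl(1+hc+\frac{h\sigma}{M}\Bigr)E^i+h\Bigl[\frac{\sigma}{M}\Delta^i+\frac{cL}{2\Lambda}(\Delta^i)^2\Bigr].
\tag{11}
$$

*Step 2: The limit.* Let $M\to\infty$ with $N$ fixed. Induction in (10) gives $M\Delta^i\to(G/\Lambda)(S_i-1)$. Then (11) gives
$$
M^2E^N\to\frac{\sigma G}{\Lambda}T_1+\frac{LG^2}{2\Lambda^3}T_2,\qquad
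T_m=h\sum_{i<N}(1+h)^{N-1-i}(S_i-1)^m.
$$
Summing the geometric series,
$$
T_1=\frac{xS_N}{1+h}-S_N+1,\qquad T_2=\frac{S_N(S_N-1-2x)}{1+h}+S_N-1.
$$
As $N\to\infty$, we have $h\to0$ and $S_N\to e^x$, so $T_m\to F_m(e^x)>0$ for $m=1,2$. Choosing $N$ large and then $M$ large therefore brings the ratio of the two sides in each of (3) at $i=N$, (4) and (5) above $1-\varepsilon$. ∎
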